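# Sum theorems for maximal monotone operators in barreled spaces under a single weak compactness condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A,B$ be maximal monotone operators in a barreled locally convex space, with $\operatorname{co}D(A)\cap\operatorname{int}D(B)\neq\emptyset$. We prove that $A+B$ is maximal monotone if $\operatorname{cl}\operatorname{co}D(A)$ is locally weakly compact, or if $\operatorname{int}D(A)\ne\emptyset$. Neither the compactness of a range nor the convexity of $\operatorname{cl}D(B)$ is assumed. The same holds in an arbitrary locally convex space provided that $B$, and in the second case also $A$, has an equicontinuous selection on some nonempty open set. Among quasibarreled spaces, the sum theorem for weakly compact $\operatorname{cl}\operatorname{co}D(A)$ characterizes the barreled ones. For such $A$, the weaker condition $0\in\operatorname{core}(\operatorname{co}D(B)-\operatorname{co}D(A))$ suffices in inductive limits of metrizable barreled spaces, but not in all barreled spaces.

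**Keywords** maximal monotone operator, sum theorem, barreled space, weak compactness

**Mathematics Subject Classification (2020)** 47H05, 46A08, 46N10.

## 1 Preliminaries

This note shows that the sum theorem for maximal monotone operators holds in barreled spaces under one local compactness condition on one of the domains. Our starting point is the following theorem, announced by Voisei [14, Theorem 12]. If $A,B$ are maximal monotone in a locally convex space, $\operatorname{co}D(A)$ is relatively weakly compact, and $\operatorname{co}R(B)$ is relatively weak-star compact, then $A+B$ and $A^{-1}+B^{-1}$ are maximal monotone. In barreled spaces, [14, Theorems 11 and 19] use a single compactness condition and an interiority condition, but they also assume that $\operatorname{cl}D(B)$ is convex.

Our main result is Theorem 11. Under the condition $\operatorname{co}D(A)\cap\operatorname{int}D(B)\ne\emptyset$, it asks only for local weak compactness of $\operatorname{cl}\operatorname{co}D(A)$. Nothing further is required of $B$ when the space is barreled. In any other space, an equicontinuous selection of $B$ on one nonempty open set is enough. Theorems 10 and 11 together contain the three results quoted above, as well as Rockafellar's theorem for reflexive Banach spaces [8]. Some condition on $A$ is needed: Yang [16] disproved the sum conjecture in general Banach spaces, and in Boţ's version of the example [3], $B$ is the normal cone to a half-space of $c_0$. Section 5 examines the other hypotheses.

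The difficulty is that a maximal monotone operator in a barreled space need not be locally bounded in the interior of its domain (Remark 4). We replace local boundedness by a one-sided estimate, Proposition 6, which is the main new ingredient. The plan of truncating by a normal cone and then proving surjectivity comes from Voisei [13], and the use of the minimax theorem follows Simons [9]. Our proofs use no statement of [14].

Throughout, $X$ is a real Hausdorff locally convex space (LCS), and its dual $X^*$ carries the weak-star topology. We use the following notation and terminology.

- "co", "cl", "int" and "core" denote the convex hull, closure, interior and algebraic interior. The support function of a set $C$ is $\sigma_C$, and its normal cone is $N_C$.
- A set $H\subset X^*$ is *equicontinuous* if its elements are dominated by one continuous seminorm. Such a set is relatively weak-star compact.
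- $X$ is *barreled* (*quasibarreled*) if every weak-star bounded (strongly bounded) subset of $X^*$ is equicontinuous. Every metrizable or bornological LCS is quasibarreled.
- A closed convex set $C\subset X$ is *locally weakly compact* if $C\cap U$ is weakly compact for some closed neighborhood $U$ of some point of $C$. Neighborhoods refer to the given topology of $X$.
- $D(T)$ and $R(T)$ are the domain and range of $T:X\rightrightarrows X^*$, and $T$ is identified with its graph. A pair $(x,y)\in X\times X^*$ is *monotonically related* (m.r.) to $T$ if $\langle x-a,y-a^*\rangle\ge0$ for all $(a,a^*)\in T$.

The Fitzpatrick function [6] of a maximal monotone operator $T$,
$$\varphi_T(x,y):=\sup\{\langle x-a,a^*\rangle+\langle a,y\rangle\mid(a,a^*)\in T\},$$
is convex and weak $\times$ weak-star lower semicontinuous. It satisfies
$$\varphi_T(x,y)-\langle x,y\rangle=-\inf_{(a,a^*)\in T}\langle x-a,y-a^*\rangle\ge0,\quad\text{with equality iff } y\in T(x).\tag{1}$$
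Let $a=\sum t_ia_i\in\operatorname{co}D(T)$ be a convex combination, and let $a_i^*\in T(a_i)$. Then $\varphi_T(a,\sum t_ia_i^*)<\infty$, and for all $(x,y)\in X\times X^*$,
$$\varphi_T(x,y)-\langle a,y\rangle\ge\lambda_{T,a}(x):=\sum t_i\langle x-a_i,a_i^*\rangle.\tag{2}$$
We fix one such representation for each $a$. The function $\lambda_{T,a}$ is continuous and affine, hence bounded on bounded sets.

We record some standard facts.

**Lemma 1.** *Let $X$ be a LCS and let $T:X\rightrightarrows X^*$ be maximal monotone.*

(i) *If $x\in D(T)$ and $\langle a-x,n\rangle\le0$ for all $a\in D(T)$, then $T(x)+sn\subset T(x)$ for all $s\ge0$.*

(ii) *If $D(T)\subset\mathbb Re$ for some $e\ne0$, then $D(T)$ is convex.*

(iii) *$N_C$ is maximal monotone if $C$ is nonempty, convex and weakly compact, or if $C=\{p\le r\}$ for a continuous seminorm $p$ and $r>0$.*

*Proof.* (i) For $y\in T(x)$, the pair $(x,y+sn)$ is m.r. to $T$.

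(ii) Let $t_1<t_0<t_2$ with $t_1e,t_2e\in D(T)$. By monotonicity there is $y_0\in X^*$ such that $\langle e,y\rangle\le\langle e,y_0\rangle\le\langle e,y'\rangle$ whenever $y\in T(te)$, $y'\in T(t'e)$ and $t<t_0<t'$. Then $(t_0e,y_0)$ is m.r. to $T$.

(iii) If $z\notin C$, there is $(x,n)\in N_C$ with $\langle z-x,n\rangle>0$. In the first case, take a strictly separating functional and a maximizer of it on $C$. In the second case, take $x=rz/p(z)$ and $n\le p$ with $\langle z,n\rangle=p(z)$. Testing against $(x,sn)$ for large $s$ shows that no pair $(z,z^*)$ is m.r. to $N_C$. If $z\in C$ and $(z,z^*)$ is m.r. to $C\times\{0\}$, then $z^*\in N_C(z)$. ∎

**Lemma 2.** *Let $m:X\to\overline{\mathbb R}$ be convex with $m(0)<\infty$. Suppose that, for some continuous seminorm $q$, $m(u)\ge-q(u)$ whenever $q(u)\le1$. Then $m\ge\langle\cdot,y\rangle$ for some $y\in X^*$.*

*Proof.* The open convex set $O:=\{(u,t)\mid q(u)<1,\ t<-q(u)\}$ does not meet $\operatorname{epi}m$. Hence there are $y\in X^*$ and $s,\gamma\in\mathbb R$ such that $st-\langle u,y\rangle$ is $<\gamma$ on $O$ and $\ge\gamma$ on $\operatorname{epi}m$. The points $(0,t)$ with $t<0$ give $s\ge0$ and $\gamma\ge0$. If $s=0$, they give $\gamma>0$, contrary to $m(0)<\infty$. Thus $s>0$, and $y/s$ has the required property. ∎

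## 2 Solid operators

**Definition 3.** A maximal monotone operator $T:X\rightrightarrows X^*$ is *solid* if at least one of the following conditions holds:

(S1) $X$ is barreled and $\operatorname{int}D(T)\neq\emptyset$;

(S2) there are a nonempty open set $G\subset X$ and an equicontinuous set $H\subset X^*$ such that $T(x)\cap H\ne\emptyset$ for all $x\in G$.

*Remark 4.* Condition (S1) does not imply (S2). The space $X=\mathbb R^{\mathbb N}\times\mathbb R^{(\mathbb N)}$ is barreled, with dual $\mathbb R^{(\mathbb N)}\times\mathbb R^{\mathbb N}$. The operator $T(x_1,x_2)=(-x_2,x_1)$ is linear, skew and everywhere defined, hence maximal monotone. Every nonempty open set contains a line, and $T$ is injective. So no nonempty open set has a weak-star bounded image.

Local boundedness in arbitrary barreled spaces is asserted in [11] (see also [12]). If local boundedness is understood in the usual sense of [7], this example shows that an additional hypothesis is needed. We do not rely on that assertion.

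For the rest of this section, $T$ is solid, $g\in\operatorname{int}D(T)$, and
$$F(x,y):=\varphi_T(x,y)-\langle g,y\rangle.$$
The function $F$ is convex, and $F(x,y)=\langle x-g,y\rangle$ when $y\in T(x)$.

**Lemma 5.** *For every bounded $S\subset X$ there is a continuous seminorm $p$ such that*
$$x\in S,\quad k\ge0,\quad F(x,y)\le k\quad\Longrightarrow\quad|\langle v,y\rangle|\le(1+k)p(v)\ \text{ for all }v\in X.$$

*Proof.* Let $E$ be the set of all $y/(1+k)$, where $x,k,y$ satisfy the conditions on the left. We must show that $E$ is equicontinuous.

Given $v\in X$, choose $s>0$ and $b\in T(g+sv)$. The definition of $\varphi_T$ gives
$$s\langle v,y\rangle\le k+\langle g+sv-x,b\rangle.$$
Since $S$ is bounded, $E$ is weak-star bounded. This settles the case (S1).

In the case (S2), choose $g_1\in G$ and a symmetric neighborhood $U$ of $0$ such that $g_1+U\subset G$ and $|\langle v,b\rangle|\le1$ on $U\times H$. For $v\in U$ and $b\in T(g_1+v)\cap H$,
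$$\langle v,y\rangle\le k+\langle g-g_1,y\rangle+\langle g_1+v-x,b\rangle.$$
Divide by $1+k$. The set $E$ is weak-star bounded and $H$ is uniformly bounded on $g_1-S$, so $E$ is uniformly bounded on $U$. ∎

Lemma 5 controls $y$ only when $x$ stays in a bounded set. The next result allows $x$ to be displaced by any small vector $u$. It retains a lower bound for $y$ in the single direction $u$.

**Proposition 6.** *For every bounded $S\subset X$ and every $k\ge0$ there is a continuous seminorm $q$ such that*
$$x\in S,\quad q(u)\le1,\quad F(x+u,y)\le k\quad\Longrightarrow\quad\langle u,y\rangle\ge-q(u).$$
*The implication remains true for every larger seminorm.*

*Proof.* Fix $g^*\in T(g)$. Take $p$ from Lemma 5 for the bounded set $\frac12(S+g)$. Enlarge $p$ so that $|\langle\cdot,g^*\rangle|\le p$ and so that $g-u\in D(T)$ whenever $p(u)\le1$. Put $q:=(k+4)p$.

Let $x,u,y$ be as in the statement, so that $p(u)\le1$. Choose $b\in T(g-u)$. By monotonicity,
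$$\alpha:=\langle u,g^*-b\rangle\ge0.$$
Moreover $F(g-u,b)=-\langle u,b\rangle=\alpha-\langle u,g^*\rangle\le\alpha+1$. The displacement $u$ cancels at the midpoint of $(x+u,y)$ and $(g-u,b)$, and convexity gives
$$F\Big(\frac{x+g}2,\frac{y+b}2\Big)\le\frac{k+\alpha+1}2.$$
By Lemma 5, $\langle u,y+b\rangle\ge-(k+\alpha+3)p(u)$. Therefore
$$\langle u,y\rangle=\langle u,y+b\rangle+\alpha-\langle u,g^*\rangle\ge\alpha(1-p(u))-(k+4)p(u)\ge-q(u).$$
The last assertion is immediate. ∎

No upper bound on $\alpha$ was needed, which is why local boundedness can be avoided.

Under (S2), and in Banach spaces, the next theorem is due to Rockafellar [7]. Normed barreled spaces are treated in [10].

**Theorem 7.** *If $T$ is solid, then $\operatorname{int}D(T)=\operatorname{int}\operatorname{co}D(T)$. Hence $\operatorname{int}D(T)$ is convex, and its closure is $\operatorname{cl}D(T)=\operatorname{cl}\operatorname{co}D(T)$.*

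*Proof.* It suffices to show that each $z\in\operatorname{int}\operatorname{co}D(T)$ belongs to $D(T)$. The function
$$m(u):=\inf\{\varphi_T(z+u,y)-\langle z,y\rangle\mid y\in X^*\}$$
is convex, and $m(0)<\infty$. Choose $s>0$ such that $d:=z+s(z-g)\in\operatorname{co}D(T)$. Choose $k\ge0$ and a neighborhood $W$ of $0$ such that $-\lambda_{T,d}(z+u)\le sk$ for $u\in W$. Take $q$ from Proposition 6 for $S=\{z\}$ and $k$, large enough that $\{q\le1\}\subset W$.

Suppose that $q(u)\le1$ and $\varphi_T(z+u,y)-\langle z,y\rangle<0$. Inequality (2) for the point $d$ gives $s\langle z-g,y\rangle\le-\lambda_{T,d}(z+u)\le sk$. Hence $F(z+u,y)\le k$. By (1) and Proposition 6,
$$\varphi_T(z+u,y)-\langle z,y\rangle\ge\langle u,y\rangle\ge-q(u).$$
Thus $m\ge-q$ on $\{q\le1\}$, and Lemma 2 provides $z^*\in X^*$ with $m\ge\langle\cdot,z^*\rangle$. For $(a,a^*)\in T$ we obtain
$$\langle a-z,a^*\rangle\ge m(a-z)\ge\langle a-z,z^*\rangle.$$
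By maximality, $z^*\in T(z)$. ∎

## 3 Two auxiliary results

In this section $X$ is any LCS, $A,B:X\rightrightarrows X^*$ are maximal monotone, and $K\subset X$ is nonempty, convex and weakly compact. Define
$$\Phi(x,y_1,x',y_2):=\varphi_A(x,y_1)+\varphi_B(x',y_2)+\sigma_K(-y_1-y_2),$$
$$m_K(u):=\inf\{\Phi(x,y_1,x+u,y_2)\mid x\in\operatorname{co}D(A),\ x+u\in\operatorname{co}D(B),\ y_1,y_2\in X^*\}.$$
The function $m_K$ is convex, and $m_K<\infty$ on $\operatorname{co}D(B)-\operatorname{co}D(A)$.

We use the minimax theorem [5] in the following form. Let $P$ be a nonempty convex set. If $L:P\times K\to\mathbb R$ is convex in the first variable, and affine and weakly continuous in the second, then $\inf_P\max_KL=\max_K\inf_PL$.

**Proposition 8.** *If $m_K\ge\langle\cdot,y\rangle$ for some $y\in X^*$, then $0\in R(A+B)$.*

*Proof.* Let $P$ be the convex set of all $\pi=(x,y_1,x',y_2)$ with $x\in\operatorname{co}D(A)$, $x'\in\operatorname{co}D(B)$ and $\Phi(\pi)<\infty$. Put
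$$L(\pi,\xi):=\varphi_A(x,y_1)+\varphi_B(x',y_2)-\langle\xi,y_1+y_2\rangle-\langle x'-x,y\rangle.$$
By hypothesis, $\max_{\xi\in K}L(\pi,\xi)\ge0$ for every $\pi\in P$. Hence some $\xi\in K$ satisfies $L(\cdot,\xi)\ge0$ on $P$. For $(a,a^*)\in A$ and $(b,b^*)\in B$, this reads
$$\langle a-\xi,a^*+y\rangle+\langle b-\xi,b^*-y\rangle\ge0.$$
By (1), the infimum of each of the two terms is at most $0$. Both infima are therefore $0$, so $-y\in A(\xi)$ and $y\in B(\xi)$. ∎

**Proposition 9.** *Suppose that $D(A+B)\subset K$ and $R(A+B)=X^*$. Suppose also that, for all $w,v\in X^*$, the set*
$$M(w,v):=\{y\in X^*\mid y\in B(x)\text{ and }w+tv-y\in A(x)\text{ for some }x\in X,\ t\in[0,1]\}$$
*is equicontinuous. Then $A+B$ is maximal monotone.*

*Proof.* Let $(z,w)$ be m.r. to $A+B$. For $v\in X^*$ put
$$\Gamma_v:=\{(x,y,t)\in X\times X^*\times[0,1]\mid\varphi_A(x,w+tv-y)+\varphi_B(x,y)\le\langle x,w+tv\rangle\}.$$
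By (1), the inequality means that $y\in B(x)$ and $w+tv-y\in A(x)$. Give $X$ its weak topology. Then $\Gamma_v$ is closed and contained in $K\times M(w,v)\times[0,1]$, so it is compact. The set $\Gamma_0$ is also convex. Hence its projection $Q:=(A+B)^{-1}(w)$ is convex and weakly compact.

Fix $v\in X^*$. By surjectivity there are points $(x_n,y_n,1/n)\in\Gamma_v$. Since $(z,w)$ is m.r. to $A+B$, they satisfy $\langle x_n-z,v\rangle\ge0$. A cluster point $(x,y,0)\in\Gamma_v$ has $x\in Q$ and $\langle x-z,v\rangle\ge0$. Thus $\langle z,v\rangle\le\sigma_Q(v)$ for every $v$, and so $z\in Q$. ∎

## 4 Sum theorems

In Banach spaces the following theorem is known; see Borwein [2] and Voisei and Zălinescu [15].

**Theorem 10.** *Let $X$ be a LCS and let $A,B:X\rightrightarrows X^*$ be solid maximal monotone operators with $\operatorname{co}D(A)\cap\operatorname{int}D(B)\ne\emptyset$. Then $A+B$ is maximal monotone.*

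*Proof.* For $T\in\{A,B\}$ put $\Omega_T:=\operatorname{int}D(T)$. By Theorem 7, $\Omega_T$ is convex and $\operatorname{co}D(T)\subset\operatorname{cl}\Omega_T$. Hence $\Omega:=\Omega_A\cap\Omega_B\neq\emptyset$. Translations of the graph preserve solidity. So it suffices to assume that $(0,0)$ is m.r. to $A+B$ and to prove that $0\in Q:=A(0)+B(0)$.

*Step 1: $Q\ne\emptyset$, and $0\le\sigma_Q(g)<\infty$ for every $g\in\Omega$.* Let $t_0:=\inf\{t\in[0,1]\mid tg\in\Omega\}<1$. For $t\in(t_0,1]$ choose $a_t\in A(tg)$ and $b_t\in B(tg)$. Then
$$\langle g,a_t+b_t\rangle\ge0,\qquad\langle g,a_t\rangle\le\langle g,a_1\rangle,\qquad\langle g,b_t\rangle\le\langle g,b_1\rangle.$$
So $\langle g,a_t\rangle$ and $\langle g,b_t\rangle$ are bounded. By Lemma 5 with $S=[0,g]$, the families $(a_t)$ and $(b_t)$ are equicontinuous. Let $(a,b)$ be a cluster point of $(a_t,b_t)$ as $t\downarrow t_0$. Pass to the limit in $\varphi_A(tg,a_t)=t\langle g,a_t\rangle$ and in its analogue for $B$. This gives $a\in A(t_0g)$ and $b\in B(t_0g)$. Also $\langle g,a+b\rangle\ge0$.

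Suppose that $t_0>0$. Then $t_0g\notin\Omega_T$ for some $T\in\{A,B\}$, so there is $n\in X^*$ with $\langle x-t_0g,n\rangle<0$ for all $x\in\Omega_T$. In particular $\langle g,n\rangle<0$. By Lemma 1(i), $a+b+sn\in(A+B)(t_0g)$ for all $s\ge0$. For large $s$ we have $\langle t_0g,a+b+sn\rangle<0$, a contradiction.

Thus $t_0=0$ and $a+b\in Q$, so $\sigma_Q(g)\ge0$. Monotonicity gives $\sigma_Q(g)\le\langle g,a_1+b_1\rangle$.

*Step 2: the convex set $Q$ is weak-star closed.* Fix $g\in\Omega$. Let $a_i\in A(0)$ and $b_i\in B(0)$ be nets with $a_i+b_i\to w$. The numbers $\langle g,a_i\rangle$ and $\langle g,b_i\rangle$ are bounded above and their sum converges, so they are eventually bounded. By Lemma 5 with $S=\{0\}$, the net $(a_i)$ has a cluster point $a$. The sets $A(0)$ and $B(0)$ are closed, so $a\in A(0)$ and $w-a\in B(0)$.

*Step 3: $0\in Q$.* Otherwise $\sigma_Q(v)<0$ for some $v\in X$. For $T\in\{A,B\}$ consider the open convex cone $P_T:=\bigcup_{s>0}s\Omega_T$. If $v\notin\operatorname{cl}P_T$, some $n\in X^*$ is nonpositive on $D(T)$ and positive at $v$. Lemma 1(i) then gives $\sigma_Q(v)=\infty$, which is false.

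Hence $v\in\operatorname{cl}P_T$, and $v+\varepsilon g\in P_A\cap P_B$ for every $\varepsilon>0$. Since $0\in\operatorname{cl}\Omega_A\cap\operatorname{cl}\Omega_B$, all small positive multiples of $v+\varepsilon g$ lie in $\Omega$. By Step 1,
$$0\le\sigma_Q(v+\varepsilon g)\le\sigma_Q(v)+\varepsilon\sigma_Q(g).$$
This is impossible for small $\varepsilon$. ∎

We can now prove the main result.

**Theorem 11.** *Let $X$ be a LCS and let $A,B:X\rightrightarrows X^*$ be maximal monotone. Assume that $\operatorname{cl}\operatorname{co}D(A)$ is locally weakly compact and that*
$$\operatorname{co}D(A)\cap\operatorname{int}D(B)\neq\emptyset.$$
*If $X$ is barreled, or if $B$ satisfies* (S2)*, then $A+B$ is maximal monotone.*

*Proof.* In both cases $B$ is solid. Fix $g\in\operatorname{co}D(A)\cap\operatorname{int}D(B)$ and put $C:=\operatorname{cl}\operatorname{co}D(A)$. Choose $c\in C$ and a continuous seminorm $p_0$ such that $C_1:=\{x\in C\mid p_0(x-c)\le1\}$ is weakly compact. For every $r>0$, the closed convex set $C\cap\{p_0\le r\}$ lies in $c+(1+r+p_0(c))(C_1-c)$. It is therefore weakly compact.

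*Step 1: reduction to the case $D(B)\subset\{p_0\le r\}$.* Let $(z,z^*)$ be m.r. to $A+B$. Take $r>0$ so large that the interior of $V:=\{p_0\le r\}$ contains $z$ and $g$ and, in the case (S2), meets $G$. The operator $N_V$ is maximal monotone by Lemma 1(iii), and it satisfies (S2) with $H=\{0\}$. By Theorem 10, $B':=B+N_V$ is maximal monotone.

Since $B'=B$ on $\operatorname{int}V$, the operator $B'$ is solid and $g\in\operatorname{int}D(B')$. Since $z\in V$, the pair $(z,z^*)$ is m.r. to $A+B'$. If $A+B'$ is maximal monotone, it follows that $z^*\in(A+B')(z)=(A+B)(z)$.

So we may assume that $D(B)\subset V$. Put
$$K:=C\cap\{p_0\le r+1\},\qquad k:=\sup_K|\lambda_{A,g}|.$$
The set $K$ is convex and weakly compact, and it contains $g$ and $D(A+B)$.

*Step 2: $R(A+B)=X^*$.* Apply Proposition 6 to $B$, $g$, $S=K$ and $k$, and take the seminorm $q$ with $q\ge p_0$. Suppose that $q(u)\le1$, $x\in\operatorname{co}D(A)$, $x+u\in\operatorname{co}D(B)$, and $\Phi(x,y_1,x+u,y_2)<0$. Then $p_0(x)\le r+1$, so $x\in K$. Since $g\in K$,
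$$\big[\varphi_A(x,y_1)-\langle g,y_1\rangle\big]+\big[\varphi_B(x+u,y_2)-\langle g,y_2\rangle\big]\le\Phi(x,y_1,x+u,y_2)<0.$$
By (2) the first bracket is at least $-k$, so the second is at most $k$. Proposition 6 gives $\langle u,y_2\rangle\ge-q(u)$. Using (1) and $x\in K$, we get
$$\Phi(x,y_1,x+u,y_2)\ge\langle x,y_1\rangle+\langle x+u,y_2\rangle-\langle x,y_1+y_2\rangle=\langle u,y_2\rangle\ge-q(u).$$
Thus $m_K\ge-q$ on $\{q\le1\}$. Also $m_K(0)<\infty$. Lemma 2 and Proposition 8 give $0\in R(A+B)$. The same argument applies to $A-w$ for every $w\in X^*$, so $R(A+B)=X^*$.

*Step 3: maximality.* Fix $w,v\in X^*$. Let $y\in B(x)$ and $w+tv-y\in A(x)$ with $t\in[0,1]$. Then $x\in K$, and (1) and (2) give $\langle x-g,w+tv-y\rangle\ge-k$. Hence
$$\varphi_B(x,y)-\langle g,y\rangle=\langle x-g,y\rangle\le k+\langle x-g,w+tv\rangle.$$
The right side is bounded for $x\in K$ and $t\in[0,1]$. By Lemma 5, $M(w,v)$ is equicontinuous, and Proposition 9 applies. ∎

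**Corollary 12.** *Let $X$ be a barreled LCS and let $A,B:X\rightrightarrows X^*$ be maximal monotone with $\operatorname{co}D(A)\cap\operatorname{int}D(B)\ne\emptyset$. If $\operatorname{cl}\operatorname{co}D(A)$ is locally weakly compact, or if $\operatorname{int}D(A)\ne\emptyset$, then $A+B$ is maximal monotone.*

*Remark 13.* Maximal monotonicity depends only on the dual pair, so $X$ may be given its Mackey topology. Let $T$ be maximal monotone with $\operatorname{co}R(T)$ relatively weak-star compact. Then $R(T)$ is equicontinuous for that topology, and $D(T)=X$ by the Debrunner–Flor theorem [4]. So $T$ satisfies (S2) with $G=X$. The earlier results now follow.

- [14, Theorem 12] is a special case of Theorem 11. For $A^{-1}+B^{-1}$, apply Theorem 11 to the pair $B^{-1},A^{-1}$ on $X^*$ with the Mackey topology of $(X^*,X)$.
- [14, Theorems 11 and 19] follow from Corollary 12, without the assumption that $\operatorname{cl}D(B)$ is convex.
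- If $f$ is proper, convex, lower semicontinuous, and continuous at a point of its domain, then $\partial f$ is maximal monotone [12, Theorem 9] and satisfies (S2). Hence [14, Theorems 9 and 14] follow from Theorem 11, and [14, Theorem 15] follows from Theorem 10.
- In a reflexive Banach space every nonempty closed convex set is locally weakly compact. So Corollary 12 contains Rockafellar's sum theorem [8].

In a class of spaces that includes all Fréchet and LF-spaces, no interior point is needed.

**Theorem 14.** *Let the LCS $X$ be a locally convex inductive limit of metrizable barreled spaces. Let $A,B:X\rightrightarrows X^*$ be maximal monotone, with $\operatorname{cl}\operatorname{co}D(A)$ weakly compact and*
$$0\in\operatorname{core}(\operatorname{co}D(B)-\operatorname{co}D(A)).$$
*Then $A+B$ is maximal monotone.*

*Proof.* Every absolutely convex, absorbing, sequentially closed subset of $X$ is a neighborhood of $0$, because its preimage in each of the defining spaces is a barrel. In particular, $X$ is barreled. Put $K:=\operatorname{cl}\operatorname{co}D(A)$.

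Fix a bounded set $S\subset X$, functionals $w,v\in X^*$, and $r\in\mathbb R$. We claim that the set of all $y$ satisfying
$$\varphi_A(x,w+tv-y)+\varphi_B(x+u,y)\le r\quad\text{for some }x\in K,\ u\in S,\ t\in[0,1]\tag{3}$$
is equicontinuous. Given $e\in X$, write $se=b-a$ with $s>0$, $a\in\operatorname{co}D(A)$ and $b\in\operatorname{co}D(B)$. By (2),
$$s\langle e,y\rangle\le r-\langle a,w+tv\rangle-\lambda_{A,a}(x)-\lambda_{B,b}(x+u).$$
The right side is bounded, so the claim follows from barreledness. Taking $S=\{0\}$ and using (1), we see that every $M(w,v)$ is equicontinuous. By Proposition 9, and since $A$ can be replaced by $A-w$, it remains to prove that $0\in R(A+B)$.

Consider the convex function
$$\mu(u):=\inf\{\varphi_A(x,-y)+\varphi_B(x+u,y)\mid x\in K,\ y\in X^*\}.$$
Since $D(A)\subset K$, we have $\varphi_A(x,-y_2)\le\varphi_A(x,y_1)+\sigma_K(-y_1-y_2)$. Hence $\mu\le m_K$, and $0$ lies in the core of $\{\mu<\infty\}$. By (1), $\mu(0)\ge0$.

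The sublevel sets of $\mu$ are sequentially closed. Indeed, let $u_n\to u$ with $\mu(u_n)\le r$. Choose $x_n\in K$ and $y_n\in X^*$ with $\varphi_A(x_n,-y_n)+\varphi_B(x_n+u_n,y_n)\le r+1/n$. By the claim, $(x_n,y_n)$ has a weak $\times$ weak-star cluster point. Lower semicontinuity then gives $\mu(u)\le r$.

The set $U:=\{u\mid\max(\mu(u),\mu(-u))\le\mu(0)+1\}$ is thus absolutely convex, absorbing and sequentially closed. So its gauge $q$ is a continuous seminorm. For $t>q(u)$ we have $-u/t\in U$, and convexity gives
$$(1+t)\mu(0)\le\mu(u)+t(\mu(0)+1).$$
Therefore $m_K\ge\mu\ge\mu(0)-q\ge-q$. Lemma 2 and Proposition 8 complete the proof. ∎

## 5 Sharpness of the hypotheses

Barreledness cannot be dropped from Corollary 12, even for normed spaces. A different converse, which concerns local boundedness, is given in [11, Theorem 11].

**Theorem 15.** *For a quasibarreled LCS $X$, the following are equivalent:*

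(i) *$X$ is barreled;*

(ii) *$A+B$ is maximal monotone whenever $A,B$ are maximal monotone, $\operatorname{cl}\operatorname{co}D(A)$ is weakly compact, and $D(A)\cap\operatorname{int}D(B)\ne\emptyset$;*

(iii) *$N_I+B$ is maximal monotone whenever $B$ is maximal monotone and $I$ is a closed segment meeting $\operatorname{int}D(B)$;*

(iv) *$\operatorname{int}D(B)$ is convex for every maximal monotone $B$.*

*Proof.* Theorems 11 and 7 show that (i) implies (ii) and (iv). By Lemma 1(iii), (ii) implies (iii). Assume that $X$ is not barreled. We construct one operator that violates both (iii) and (iv).

Since $X$ is quasibarreled, some weak-star bounded set is not strongly bounded. So there are a bounded set $S\subset X$ and a sequence $(y_n)$ in $X^*$ such that
$$\beta(x):=\sup_n|\langle x,y_n\rangle|<\infty\quad(x\in X),\qquad\sup_{x\in S}|\langle x,y_n\rangle|\ge n8^n.$$
The sequences $(8^{-n}\langle x,y_n\rangle)_n$, $x\in S$, form an unbounded subset of $\ell^1$. By the uniform boundedness principle, there are $\theta_n\in[-1,1]$ for which the linear functional
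$$f(x):=\sum_{n\ge1}\theta_n8^{-n}\langle x,y_n\rangle$$
is unbounded on $S$. Thus $f\notin X^*$. Its partial sums $f_n\in X^*$ satisfy $|f-f_n|\le8^{-n}\beta$.

Choose $\ell\in X^*$ and $e\in X$ with $\ell(e)=1$, and define the convex function
$$h(x):=\sup_{n\ge1}\{f_n(x)+2^{-n}|\ell(x)|-4^{-n}\}.$$
Put $\gamma:=\beta+|\ell|$. The $n$-th term tends to $f(x)$ and is at most $f(x)+2^{-n}\gamma(x)-4^{-n}$. Hence
$$f\le h\le f+\gamma^2/4.\tag{4}$$
If $\ell(x)\ne0$, the $n$-th term exceeds $f(x)$ for large $n$. The supremum is then attained at some $n$, and $f_n+2^{-n}\operatorname{sgn}(\ell(x))\ell\in\partial h(x)$. Let $B$ be a maximal monotone extension of $\partial h$. Then $X\setminus\ker\ell\subset\operatorname{int}D(B)$.

Suppose that $y\in B(0)$. For $\ell(x)\neq0$, $t>0$ and $b\in\partial h(tx)$, monotonicity and (4) give
$$t\langle x,y\rangle\le\langle tx,b\rangle\le h(2tx)-h(tx)\le tf(x)+t^2\gamma(x)^2.$$
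Divide by $t$, let $t\downarrow0$, and do the same with $-x$. It follows that $y=f$ outside $\ker\ell$, hence everywhere. This contradicts $f\notin X^*$.

So $0\notin D(B)$ while $\pm e\in\operatorname{int}D(B)$, and (iv) fails. For $I=[-e,e]$, the domain of $N_I+B$ is $I\setminus\{0\}$. By Lemma 1(ii), (iii) fails. ∎

The last result shows that $\operatorname{int}D(B)$ cannot be replaced by $\operatorname{int}\operatorname{co}D(B)$ in Theorem 11. It also shows that Theorem 14 does not extend to all barreled spaces. The use of a dual pair with finite-dimensional bounded sets is in the tradition of [1]. Restricting an almost skew relation by means of a curve resembles the mechanism of [16, 3].

**Proposition 16.** *There are a barreled LCS $X$, a maximal monotone $B:X\rightrightarrows X^*$ with $\operatorname{co}D(B)=X$, and a closed segment $I$ meeting $D(B)$, such that $N_I+B$ is not maximal monotone.*

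*Proof.* Let $\mathfrak c$ be the initial ordinal of the continuum, and let $X$ be a vector space with basis $(e_i)_{i<\mathfrak c}$. Let $s,t$ be the coordinate functionals of $e_0,e_1$, and put $X_0:=\ker s\cap\ker t$.

Enumerate the linearly independent sequences of $X$ as $(x_n^\alpha)_{n\ge1}$, $\alpha<\mathfrak c$. The ordinal $\mathfrak c$ has uncountable cofinality, and its nonempty final segments have cardinality $\mathfrak c$. So we can recursively choose distinct indices $i(\alpha)\ge2$ such that every $x_n^\alpha$ lies in $\operatorname{span}\{e_j\mid j<i(\alpha)\}$. Choose a linear functional $\omega_\alpha$ on this span with $\omega_\alpha(x_n^\alpha)=n$ for all $n$.

Define a skew-symmetric bilinear form $\omega$ on $X$ as follows. For $j<i$, let $\omega(e_i,e_j):=\omega_\alpha(e_j)$ if $i=i(\alpha)$, and let $\omega(e_i,e_j):=0$ if $i$ is not one of the chosen indices. Then
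$$\text{for each linearly independent }(x_n)\text{ there is }u\in X_0\text{ with }\omega(u,x_n)=n\text{ for all }n.\tag{5}$$
In particular, $\omega(\cdot,x)$ vanishes on $X_0$ only when $x=0$.

Define linear functionals $Lx$ by $\langle u,Lx\rangle:=\omega(u,x)+t(u)s(x)$. For $u\in X_0$ we have $\langle x,Lu\rangle=-\omega(u,x)$, so $L(X)$ separates the points of $X$. Give $X$ the weak topology determined by $L(X)$, so that $X^*=L(X)$. By (5), every weak-star bounded subset of $X^*$ is finite-dimensional, hence equicontinuous. Thus $X$ is barreled.

Let $B$ be the restriction of $L$ to
$$D:=\{x\mid t(x)=s(x)^3\}=X_0+\{re_0+r^3e_1\mid r\in\mathbb R\}.$$
The convex hull of the cubic curve is the whole plane, so $\operatorname{co}D=X$. Since $\langle x,Lx\rangle=s(x)t(x)$, the operator $B$ is monotone.

Let $(x,Lw)$ be m.r. to $B$. For $u\in X_0\subset D$,
$$0\le\langle x-u,Lw-Lu\rangle=\langle x,Lw\rangle+\omega(u,x-w).$$
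As $X_0$ is a subspace, $\omega(\cdot,x-w)$ vanishes on it, and so $w=x$. Testing at $re_0+r^3e_1$ now gives $(s(x)-r)(t(x)-r^3)\ge0$ for all $r\in\mathbb R$. Letting $r\to s(x)$ from both sides yields $x\in D$. Hence $B$ is maximal monotone.

For $I=[0,e_0+e_1]$, the domain of $N_I+B$ consists of the two endpoints of $I$. By Lemma 1(ii), $N_I+B$ is not maximal monotone. ∎
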